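# A sharp consistency criterion for two-step estimation of multivariate spatiotemporal Hawkes processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yuan, Schoenberg and Bertozzi fit a multivariate spatiotemporal Hawkes process in two steps. Moments give the background rates and the triggering matrix, and maximum likelihood then gives a step-function triggering density. Their consistency theorem concerns a fixed grid on which the true density is a step function. We determine when the estimator is consistent for an arbitrary density. The process is stationary, has constant background rates, a common triggering density and a periodic spatial boundary, and is observed for time $T$. The first step may be any consistent estimator. Suppose the grid cells have comparable volumes $\Delta$ and bounded duration, and cover the time lags up to $L$, where $1\le L\le T$. Then the density estimate is consistent in $L^1$ if and only if the grids approximate the density and $\log(eL)=o(T\Delta)$. No smoothness, boundedness, support or moment condition is needed. Sufficiency follows from a finite-sample bound whose constants do not depend on the density. In contrast, joint maximum likelihood estimation of all parameters is inconsistent on such grids whenever $\Delta\le T^{-\beta}$ for some $\beta>1/2$ and the number of cells grows faster than $T$.

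**Keywords** Nonparametric estimation · Point processes · Maximum likelihood · Universal consistency · Long memory

## 1 Introduction

Spatiotemporal Hawkes (ST-Hawkes) processes describe earthquakes, crimes and other events that provoke further events nearby (Reinhart 2018). The displacement from an event to its offspring is governed by a *triggering density* $g$. Following Marsan and Lengliné (2008), this density is often estimated by maximum likelihood estimation (MLE) over step functions. Yuan et al. (2021) proposed a faster multivariate procedure. They estimate the background rates $\boldsymbol\mu$ and the triggering matrix $\boldsymbol K$ by the cumulant method of Achab et al. (2017), and then maximize the likelihood over the step heights alone.

Theorem 1 of Yuan et al. (2021) states that these heights are consistent, under the assumptions of Achab et al. (2017) and Ogata (1978). This is a parametric result: the grid is fixed and $g$ is a step function on it. In applications $g$ may be singular near the origin and decay slowly in time. The grid must then become both finer and longer as the sample grows.

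Nonparametric guarantees exist for other procedures, mostly for bounded kernels with bounded support. They cover penalized least squares (Reynaud-Bouret and Schbath 2010; Hansen et al. 2015) and Bayesian methods (Donnet et al. 2020; Duverger and Rousseau 2026), including replicated ST data (Miscouridou and Sulem 2026). Eichler et al. (2017) and Kirchner (2017) study least squares for binned counts under regularity conditions. Davis and Kresin (2026) give rates for likelihood and moment estimators in parametric models with compact memory. For long memory, Herrera-Marín (2026) shows that slow excitation is confounded with the background and finds the minimax rate for the branching ratio. For independent observations, necessary and sufficient conditions for $L^1$ consistency of histograms go back to Abou-Jaoudé (1976). We know of no such criterion for the Hawkes step-function likelihood estimator.

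We make three contributions, all for the stationary model on a spatial torus defined in Sect. 2.

1. We bound the $L^1$ error of the two-step estimator in finite samples, for every $g$, in terms of the error of the first step (Theorem 1).
2. Given a consistent first step, we obtain a necessary and sufficient condition for consistency on regular grids (Theorem 2). If such grids approximate $g$ and span the whole observation period, the number of cells must be $o(T^2/\log T)$, and this is enough.
3. We show that joint MLE is inconsistent on regular grids whose number of cells grows faster than $T$, if the cell volume is $O(T^{-\beta})$ for some $\beta>1/2$ (Theorem 3). Thus the two-step method, introduced for speed, works on grids where full maximum likelihood fails.

Section 2 defines the model and the estimator. Section 3 states and proves the theorems, and Sect. 4 gives examples. Section 5 concludes. Two technical results are proved in the appendices.

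## 2 Multivariate ST-Hawkes processes and two-step estimation

### 2.1 The model

Yuan et al. (2021) assume constant background rates and no spatial boundary effect. We make the latter exact by taking space to be a flat torus $S$ of unit volume. Write $t(x)$ for the time coordinate of $x\in S\times\mathbb R$. The process $N=(N_1,\dots,N_U)$ is stationary, with conditional intensities

$$\lambda_v(x)=\mu_v+\sum_{u=1}^U\int\phi_{uv}(x-y)\,N_u(dy),\qquad \phi_{uv}=K_{uv}\,g. \tag{1}$$

Throughout, $\mu_v>0$, the matrix $\boldsymbol K\ne0$ is nonnegative with spectral radius below one, and $g$ is a probability density on $S\times(0,\infty)$. The mean intensities satisfy $\Lambda_v=\mu_v+\sum_u\Lambda_uK_{uv}$. Only the events in $W=S\times(0,T]$ are observed.

We write $N(A)$ for the number of events of all types in $A$, and norms of arrays are summed over their entries. Positive constants $c,C$ depend only on $\boldsymbol\mu$, $\boldsymbol K$ and an error probability $\alpha$, unless stated otherwise.

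The process is a superposition of clusters, which form a Poisson process with some intensity measure $\nu$ (Hawkes and Oakes 1974). The size $|\mathfrak c|$ of a cluster has a law that does not depend on $g$, and it has an exponential moment (Hansen et al. 2015). For $h,w\ge0$, translation invariance gives

$$\int w(|\mathfrak c|)\sum_{y\in\mathfrak c}h(y)\,\nu(d\mathfrak c)=\|h\|_1\sum_u\mu_u\,\mathbb E_u\big[|\mathfrak c|\,w(|\mathfrak c|)\big],$$

where $\mathbb E_u$ refers to an ancestor of type $u$. Apply the Poisson variance and exponential formulas, with $(\sum_{\mathfrak c}h)^2\le|\mathfrak c|\sum_{\mathfrak c}h^2$ and $e^{an}-1\le ane^{a|\mathfrak c|}$ for $n\le|\mathfrak c|$. For some $a>0$ and all intervals $I$ of length at most three, this yields

$$\operatorname{Var}\int h\,dN_u\le C\|h\|_2^2,\qquad \mathbb E\,e^{aN(S\times I)}\le C. \tag{2}$$

We call clusters of size one *singletons*. Those of type $u$ form a Poisson process of intensity $p_u=\mu_u\exp(-\sum_vK_{uv})>0$, independent of all other clusters. We also use the exponential supermartingale inequality for predictable $h$:

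$$\mathbb E\exp\Big\{\int_Wh\,dN_v-\int_W(e^h-1)\lambda_v\Big\}\le1. \tag{3}$$

### 2.2 The estimator

A *grid* is a finite family of disjoint cells in $S\times(0,L]$, with $L\ge1$. It has *resolution* $\Delta$ if each cell can be cut into pieces of volume at least $\Delta$ and duration at most one. Necessarily $\Delta\le1$. The products of annuli and intervals used by Yuan et al. (2021) are examples.

A sequence of grids indexed by $T$ is *regular* if the cells partition $S\times(0,L]$, have duration at most one, and have volume in $[\Delta,C_*\Delta]$ for a fixed $C_*$. Let $\mathcal H$ be the set of nonnegative functions that are constant on each cell and zero elsewhere.

Put $(f*N_u)(x)=\int_Wf(x-y)N_u(dy)$. For $m\ge0$ and a nonnegative vector of functions $\psi=(\psi_u)_u$, define

$$\lambda^{m,\psi}=m+\sum_u\psi_u*N_u,\qquad I(m,\psi)=mT+\sum_uN_u(W)\|\psi_u\|_1 .$$

The difference $e(\psi)=I(m,\psi)-\int_W\lambda^{m,\psi}\ge0$ is the triggering mass that falls after time $T$. The log-likelihood in Eq. (10) of Yuan et al. (2021) is

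$$l(\boldsymbol m,\boldsymbol K',f)=\sum_v\Big\{\int_W\log\lambda^{m_v,K'_{\cdot v}f}\,dN_v-I(m_v,K'_{\cdot v}f)\Big\}. \tag{4}$$

Given nonnegative first-step estimates $(\hat{\boldsymbol\mu},\hat{\boldsymbol K})$, which may use the same data, the *two-step estimator* $\hat g$ is any maximizer of $l(\hat{\boldsymbol\mu},\hat{\boldsymbol K},\cdot)$ over $\mathcal H$. There is no penalty, normalization or upper bound on the heights. A maximizer exists when $\hat{\boldsymbol K}\neq0$ and all $\hat\mu_v$ and $N_u(W)$ are positive. Otherwise we take any element of $\mathcal H$.

Write $\hat\phi=\hat{\boldsymbol K}\hat g$ and $\hat\lambda_v=\lambda^{\hat\mu_v,\hat\phi_{\cdot v}}$. Differentiating (4) gives

$$\sum_{u,v}\hat K_{uv}\Big\{\int_W\frac{\chi*N_u}{\hat\lambda_v}\,dN_v-N_u(W)\|\chi\|_1\Big\}\le0\qquad\text{for all }\chi\in\mathcal H, \tag{5}$$

with equality for $\chi=\hat g$. The equality implies

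$$\sum_{u,v}N_u(W)\|\hat\phi_{uv}\|_1\le N(W). \tag{6}$$

## 3 Consistency of the two-step estimator

The reason that long grids do no harm is as follows. Once the background rate is fixed, the number of events determines the total triggering mass. Spurious mass at long lags must then be taken from lags where $g$ is large, and the likelihood detects this loss. A related effect of nonnegativity is known in regression (Meinshausen 2013; Slawski and Hein 2013).

### 3.1 A uniform likelihood bound

Fix $\alpha\in(0,1)$. For an event $x\in W$, let $n(x)$ count the events within time distance one of $x$, including $x$. By (2) and $\operatorname{Var}(N_u(W)-\int_W\lambda_u)=\Lambda_uT$, there are $a_0,C>0$ such that the event $\Omega_0$ on which

$$\max_u\Big\{|N_u(W)-\Lambda_uT|+\Big|\int_W\lambda_u-\Lambda_uT\Big|\Big\}\le C\sqrt T,\qquad \sum_{x}n(x)e^{a_0n(x)}\le CT$$

has probability at least $1-\alpha$. Let $B=4\sum_u\Lambda_u/\min_u\Lambda_u$. Then $\|\phi\|_1\le B$. By (6), also $\|\hat\phi\|_1\le B$ on $\Omega_0$ once $T$ exceeds a constant $T_0$.

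For each type $v$, define

$$G_v(m,\psi)=\int_W\log\frac{\lambda_v+\lambda^{m,\psi}}{2\lambda_v}\,dN_v-\frac12\int_W(\lambda^{m,\psi}-\lambda_v),$$

$$F_v(m,\psi)=\int_W\frac{(\lambda^{m,\psi}-\lambda_v)^2}{\lambda^{m,\psi}+\lambda_v},\qquad d_v(\psi)=\sum_u\int_{t\le T/2}\frac{(\psi_u-\phi_{uv})^2}{1+\psi_u+\phi_{uv}}.$$

Thus $G_v$ is the log-likelihood ratio of the average of the candidate and true intensities. This averaging is a standard device; see van de Geer (1995).

**Proposition 1** *Let $T\ge T_0$ and $0<\eta\le1$ satisfy $T\Delta\eta^2\ge\log(eL)$. Let $\psi^\circ_{uv}\in\mathcal H$ be deterministic, with heights in $\eta\mathbb Z$. On a subset of $\Omega_0$ of probability at least $1-3\alpha$,*

$$G_v(m,\psi)+cF_v(m,\psi)+cT\,d_v(\psi)\le CT\eta\big(\|\psi-\psi^\circ_{\cdot v}\|_1+|m-\mu_v|+\eta\big)$$

*simultaneously for all $v$, all $m\in[0,2\mu_v]$ and all $\psi\in\mathcal H^U$ with $\|\psi\|_1\le B$.*

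The proof is in Appendix 1.

### 3.2 Finite-sample error

Let $q(z)=\min(z^2,|z|)$, so that $q(z+z')\le4q(z)+4q(z')$. Define

$$\Phi(\eta)=\int\min(g,\eta),\qquad b(f)=\int q(f-g)+\int f\min(t/T,1).$$

**Theorem 1** *For each $\alpha\in(0,1)$ there are $C,T_0,\delta_0>0$, depending only on $\alpha,\boldsymbol\mu,\boldsymbol K$, with the following property. Take any density $g$, any grid and any probability density $f\in\mathcal H$. Let $T\ge T_0$, $0\le\delta\le\delta_0$ and $0<\eta\le1$, with $T\Delta\eta^2\ge\log(eL)$. Outside an event of probability at most $\alpha$, if every entry of $(\hat{\boldsymbol\mu},\hat{\boldsymbol K})$ is within $\delta$ of its true value, then*

$$\|\hat g-g\|_1\le C\Big\{\Phi(\eta)+\eta+\frac{b(f)+\delta^2+\int q(\delta g)}{\eta}\Big\}. \tag{7}$$

*Proof* Let $\mathcal E$ be the expression in braces, and put $R=\|\hat\phi-\phi\|_1$. Note that $T^{-1/2}\le\eta\le\mathcal E$ and $\delta\le\mathcal E$. Choose $\delta_0$ so that $\mu_v/2\le\hat\mu_v\le2\mu_v$ and $\sum\hat K_{uv}\ge\frac12\sum K_{uv}$.

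*Step 1: approximation.* Pointwise, $(g-f)_+\le\min(g,\eta)+q(g-f)/\eta$. Both functions are densities, so $\|f-g\|_1\le2\mathcal E$. Obtain $\psi^\circ$ by rounding the heights of $\boldsymbol Kf$ down to $\eta\mathbb Z$. Then

$$\|\psi^\circ-\phi\|_1\le C\int\min(f,\eta)+C\|f-g\|_1\le C\mathcal E,\qquad\int_{t>T/2}g\le\|f-g\|_1+2b(f)\le4\mathcal E. \tag{8}$$

*Step 2: optimality.* The true log-likelihood may have infinite mean, so we use a Hellinger-type comparison, in the spirit of Baraud and Birgé (2018). For $y>0$ and $w\ge0$,

$$\log\frac{1+y}2\ge\frac12\Big(1-\frac wy\Big)+\frac{w-1}2-(\sqrt w-1)^2. \tag{9}$$

To see this, put $z=2y/(1+y)$. The left side is at least $1-2/(1+y)=z-1$. Subtracting the first two terms on the right from $z-1$ leaves $z+w/z-1-w\ge-(\sqrt w-1)^2$.

With $w=\lambda^{m,\psi}/\lambda_v$ and $dM_v=dN_v-\lambda_v\,dx$, set

$$J_v(m,\psi)=\tfrac12e(\psi)+\int_W(\sqrt w-1)^2dN_v-\tfrac12\int_W(w-1)\,dM_v.$$

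This is convex in $(m,\psi)$. Apply (9) at the events of type $v$, with $y=\hat\lambda_v/\lambda_v$ and $(m,\psi)=(\hat\mu_v,\hat K_{\cdot v}f)$. By (5) for $\chi=f$ and $\chi=\hat g$,

$$\sum_v\int_W(1-w/y)\,dN_v\ge\sum_v\{I(\hat\mu_v,\hat\phi_{\cdot v})-I(\hat\mu_v,\hat K_{\cdot v}f)\}.$$

Substituting $I(m,\psi)=\int_W\lambda^{m,\psi}+e(\psi)$ gives

$$\sum_vG_v(\hat\mu_v,\hat\phi_{\cdot v})\ge\frac12\sum_ve(\hat\phi_{\cdot v})-J,\qquad J=\sum_vJ_v(\hat\mu_v,\hat K_{\cdot v}f). \tag{10}$$

*Step 3: the size of $J$.* First let $(m,\psi)$ be deterministic. Put $r=\sqrt w-1$ and $h=\mathbb E\int_Wr^2\lambda_v$. Then

$$J_v=\tfrac12e(\psi)+\tfrac12\int_W r^2dN_v+\tfrac12\int_W r^2\lambda_v-\int_W r\,dM_v,$$

so $\mathbb E|J_v|\le\mathbb Ee(\psi)+h+\sqrt h$. Since $\lambda_v\ge\mu_v$, we have $h\le C\,\mathbb E\int_Wq(\lambda^{m,\psi}-\lambda_v)$.

Define $\tilde\lambda$ like $\lambda^{m,\psi}$, but including the events before time zero. Then

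$$\mathbb E\int_W|\tilde\lambda-\lambda^{m,\psi}|=\mathbb Ee(\psi)=\sum_u\Lambda_u\int\psi_u\min(t,T).$$

With $k_u=\psi_u-\phi_{uv}$,

$$\tilde\lambda(x)-\lambda_v(x)=\xi_v(m,\psi)+\sum_u\int k_u(x-y)\{N_u(dy)-\Lambda_u\,dy\},$$

where $\xi_v(m,\psi)=m-\mu_v+\sum_u\Lambda_u\int k_u$. Bound the part with $|k_u|\le1$ in mean square by (2), and the remaining part in mean. This gives

$$\mathbb E|J_v|\le1+CT\Big\{\xi_v^2+\sum_u\int q(k_u)+\sum_u\int\psi_u\min(t/T,1)\Big\}.$$

The first-step estimate lies in the box of nonnegative parameters within $\delta$ of the truth. By convexity, $J$ is at most its maximum over the vertices $(\boldsymbol m,\boldsymbol K')$ of that box. At a vertex, $|\xi_v|\le C\delta$ and $k_u=K'_{uv}(f-g)+(K'_{uv}-K_{uv})g$. Markov's inequality therefore gives $J\le CT\eta\mathcal E$ outside an event of probability $\alpha$. Combining this with (8), (10) and Proposition 1,

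$$\rho^2:=\sum_v\Big\{\frac{F_v(\hat\mu_v,\hat\phi_{\cdot v})+e(\hat\phi_{\cdot v})}T+d_v(\hat\phi_{\cdot v})\Big\}\le C\eta(R+\mathcal E). \tag{11}$$

*Step 4: total mass and missing mass.* On $\Omega_0$,

$$T\xi_v(\hat\mu_v,\hat\phi_{\cdot v})=\int_W(\hat\lambda_v-\lambda_v)+e(\hat\phi_{\cdot v})+O(\sqrt T).$$

Both $\int_W(\hat\lambda_v+\lambda_v)$ and $e(\hat\phi_{\cdot v})$ are at most $CT$. The Cauchy–Schwarz inequality therefore gives

$$\Big|\sum_{u,v}\Lambda_u\int(\hat\phi_{uv}-\phi_{uv})\Big|\le C(\rho+\eta+\delta). \tag{12}$$

The set $\{\phi_{uv}>\eta,\ t\le T/2\}$ has volume at most $C\mathcal E/\eta$. By (8), its complement carries $\phi_{uv}$-mass at most $C\mathcal E$. Applying Cauchy–Schwarz on the set, with weight $1+\phi_{uv}+\hat\phi_{uv}$, gives

$$\int(\phi_{uv}-\hat\phi_{uv})_+\le C\mathcal E+C\rho\sqrt{\mathcal E/\eta}. \tag{13}$$

Since $|z|=z+2(-z)_+$, inequalities (11)–(13) yield $R\le C\mathcal E+C\sqrt{\mathcal E(R+\mathcal E)}$. Hence $R\le C\mathcal E$. Finally, $\hat{\boldsymbol K}(\hat g-g)=\hat\phi-\phi-(\hat{\boldsymbol K}-\boldsymbol K)g$, so $\|\hat g-g\|_1\le C(R+\delta)$. Replacing $\alpha$ by $\alpha/4$ completes the proof. □

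### 3.3 The consistency criterion

From now on $g$ is fixed, the grid depends on $T$, and $T\to\infty$. Constants may also depend on $g$ and on the constants in the hypotheses.

To prove necessity we exhibit a direction $\chi$ that violates (5). It puts extra weight on cells that contain, by chance, unusually many lags between events. Fix $u_0,v_0$ with $K_{u_0v_0}>0$, and let $p=\frac12\min(1,p_1,\dots,p_U)$. The following lemma is proved in Appendix 2.

**Lemma 1** *Let the grids be regular, with $\Delta\le T^{-\beta}$ for some $\beta>1/2$. Suppose that $\theta=\theta_T\in(0,1]$ and $H=H_T\le L$ satisfy*

$$\theta^2T\Delta\ge1,\qquad H\Delta\to0,\qquad\exp(C_*\theta^2T\Delta)=o(\theta^2H). \tag{14}$$

*There are a random $\chi\in\mathcal H$ and a random set $P^b$ of observed events of type $v_0$ such that $|P^b|/T\to p$ in probability, $\|\chi\|_1=1+o_P(\theta)$, and, for every $u$,*

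$$\sum_{\text{events }x\in W}\Big(\Lambda_u+\theta p\,\mathbb 1\{u=u_0,\ x\in P^b\}-(\chi*N_u)(x)\Big)_+=o_P(\theta T).$$

**Theorem 2** *Let $g$ be any probability density, and let $(\hat{\boldsymbol\mu},\hat{\boldsymbol K})\to(\boldsymbol\mu,\boldsymbol K)$ in probability. If*

$$\inf_{f\in\mathcal H}\|f-g\|_1\to0\qquad\text{and}\qquad\frac{\log(eL)}{T\Delta}\to0, \tag{15}$$

*then $\|\hat g-g\|_1\to0$ in probability. For regular grids with $L\le T$, the conditions (15) are also necessary.*

*Proof* *Sufficiency.* After normalizing, we have probability densities $f=f_T\in\mathcal H$ with $\|f-g\|_1\to0$. Then

$$b(f)\le2\|f-g\|_1+\int g\min(t/T,1)\to0.$$

Choose $\delta=\delta_T\to0$ that bounds the first-step error with probability tending to one, and note that $\int q(\delta g)\le\delta$. For fixed $\alpha$ and $\eta$, Theorem 1 gives $\|\hat g-g\|_1\le C\{\Phi(\eta)+\eta\}+o(1)$ with probability at least $1-\alpha-o(1)$. By dominated convergence, $\Phi(\eta)\to0$ as $\eta\to0$.

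*Necessity.* Suppose $\hat g$ is consistent. The first condition in (15) holds because $\hat g\in\mathcal H$. Take $f$ as above. We prove the second condition in three steps.

*Step 1: $T\Delta\to\infty$.* Otherwise $T\Delta$ is bounded along a subsequence. Call a cell $V$ *empty* if no two observed events have their difference in $V$. On an empty cell, (4) is strictly decreasing in the height, so $\hat g=0$ there.

Consider pairs of events $(y,x)$ with $x$ in a given unit time slab and $x-y\in V$. Their expected number is $(\sum_u\Lambda_u)^2|V|+\gamma(V)$, where the finite measure $\gamma$ counts pairs within a cluster. Cells with $\gamma(V)>A|V|$ have total volume at most $C/A$. Fix $A$ so large that they carry $g$-mass at most $1/2$.

For every other cell, each slab has no such pair with probability at least $1-C\Delta$. These are decreasing events of the Poisson process of clusters. Decreasing events of a Poisson process are positively correlated (the Harris–FKG inequality; Last and Penrose 2017). So the cell is empty with probability at least $(1-C\Delta)^{T+1}\ge c$. Since $\hat g$ also vanishes off the grid, $\mathbb E\int(g-\hat g)_+\ge c/2-o(1)$. The integral is bounded by one, so this contradicts consistency.

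*Step 2: the fitted intensity is rarely too large at the events.* Let $\lambda^*_v=\lambda^{\hat\mu_v,\hat K_{\cdot v}f}$ and $\epsilon_v=(1-\lambda_v/\hat\lambda_v)_+$. Then

$$\epsilon_v\le\frac{(\hat\lambda_v-\lambda_v^*)_+}{\hat\lambda_v}+\frac{|\lambda^*_v-\lambda_v|}{\lambda_v}.$$

By (5) with $\chi=(\hat g-f)_+$, the integral of the first term against $N_v$ over $W$ is $o_P(T)$. For the second term, replacing $(\hat{\boldsymbol\mu},\hat{\boldsymbol K})$ by the true values costs $o_P(T)$, because $\int_W(1+f*N_u)\lambda_v^{-1}dN_v$ has mean $O(T)$. After this replacement, its integral has mean at most $CT\{\|f-g\|_1+\int g\min(t/T,1)\}=o(T)$. Thus $\int_W\epsilon_v\,dN_v=o_P(T)$.

We have $1/\hat\lambda_v\ge(1-\epsilon_v)/\lambda_v$, and $\int_W\lambda_v^{-1}dN_v$ has mean $T$ and variance $O(T)$. Also, the expected number of observed events of type $v$ with $\lambda_v>A$ is $T\,\mathbb E[\lambda_v\mathbb 1\{\lambda_v>A\}]$, which is below $pT/16$ for large $A$. It follows that

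$$\int_W\frac{dN_v}{\hat\lambda_v}\ge T-o_P(T),\qquad\mathbb P\Big(\sum_{x\in P^b}\frac1{\hat\lambda_{v_0}(x)}\ge cT\Big)\ge\frac34-o(1) \tag{16}$$

for any set $P^b$ as in Lemma 1.

*Step 3: the contradiction.* Whenever Lemma 1 applies, insert its $\chi$ in (5). We have $N_u(W)\|\chi\|_1=\Lambda_uT+o_P(\theta T)$, and $\hat\lambda_v\ge\mu_v/2$ with probability tending to one. Therefore

$$\sum_{u,v}\hat K_{uv}\Lambda_u\Big(\int_W\frac{dN_v}{\hat\lambda_v}-T\Big)+\hat K_{u_0v_0}\,\theta p\sum_{x\in P^b}\frac1{\hat\lambda_{v_0}(x)}\le o_P(\theta T). \tag{17}$$

If the second condition in (15) fails, then $T\Delta\le C\log(eL)$ along a subsequence. There $L\to\infty$ by Step 1, and $\Delta=O(T^{-1}\log T)$. Take $H=\min(L,\sqrt T)$, so that $\log H\ge\frac12\log L$. Choose a constant $\theta>0$ so small that $C_*\theta^2T\Delta\le\frac12\log H$. Then (14) holds for large $T$, and (17) contradicts (16). □

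### 3.4 Comparison with joint maximum likelihood

The *joint MLE* $(\check{\boldsymbol\mu},\check{\boldsymbol K},\check g)$ maximizes (4) over all nonnegative $\boldsymbol m,\boldsymbol K'$ and all probability densities $f\in\mathcal H$.

**Theorem 3** *Let the grids be regular, with $\Delta\le T^{-\beta}$ for some $\beta>1/2$ and $L/(T\Delta)\to\infty$. Then, for every density $g$, the joint MLE does not converge in probability to $(\boldsymbol\mu,\boldsymbol K,g)$, with the $L^1$ distance on densities. If (15) also holds, then $(\check{\boldsymbol\mu},\check{\boldsymbol K})$ is itself inconsistent.*

*Proof* A scale factor in $f$ can be absorbed into $\boldsymbol K'$. Hence $\check g$ is a two-step estimator with first step $(\check{\boldsymbol\mu},\check{\boldsymbol K})$.

Suppose the joint MLE is consistent. Steps 1 and 2 above then apply, so $T\Delta\to\infty$ and (16) holds. Take $\theta=(T\Delta)^{-1/2}$ and $H=\min(L,T\Delta\log T)$. Then $\theta^2H\to\infty$ and $H\Delta\le T^{1-2\beta}\log T\to0$. Thus (14) holds, and so does (17).

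With probability tending to one, every $\check\mu_v$ is positive. Differentiating (4) in $m_v$ then gives $\int_W\hat\lambda_v^{-1}dN_v=T$ exactly. So the first term in (17) vanishes, while the second is at least $c\theta T$ with probability at least $3/4-o(1)$. This is a contradiction. The last assertion follows from the sufficiency part of Theorem 2. □

## 4 Examples

In these examples the first step has error $O_P(\delta_T)$, with $\delta_T\to0$.

**A fixed grid.** Suppose that the grid is fixed and $g\in\mathcal H$, as in Yuan et al. (2021). Then $\Phi(\eta)=O(\eta)$, $b(g)=O(1/T)$ and $\int q(\delta g)=O(\delta^2)$. Taking $\eta$ of order $\delta_T+T^{-1/2}$ in (7) sharpens their consistency statement to

$$\|\hat g-g\|_1=O_P(\delta_T+T^{-1/2}).$$

**An unknown range.** Keep this $g$, but extend the grid at a fixed resolution to $L=T$. The number of heights can now be of the same order as the number of events. Still, (7) gives the rate $O_P(\delta_T+\sqrt{\log T/T})$.

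**An arbitrary density.** A regular grid has $M\asymp L/\Delta$ cells. The first condition in (15) holds for every $g$ if $L\to\infty$ and the largest cell diameter tends to zero. For such grids with $L=\lfloor T\rfloor$, the two-step estimator is consistent exactly when $M=o(T^2/\log T)$. If $\Delta\asymp T^{-\beta}$ with $1/2<\beta<1$, it is consistent for every $g$, whereas the joint MLE is consistent for none.

## 5 Conclusions

Given a consistent first step and regular approximating grids with $L\le T$, the two-step estimator is consistent precisely when $\log(eL)=o(T\Delta)$. The threshold is the same for all triggering densities. Fixing the background rate in a first step also permits grids on which joint MLE fails.

Our results concern exact nonnegative maximizers of (4). They do not cover the Tikhonov approximation or the smoothing that Yuan et al. (2021) use in computation. Consistency of the first step is a hypothesis here; they obtain it from the assumptions of Achab et al. (2017). We have not determined the exact threshold for joint MLE, and we have not treated spatial boundaries or inhomogeneous backgrounds.

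## Appendix 1: Proof of Proposition 1

Fix $v$ and omit it from $\mu_v,\lambda_v,\phi_{uv},\psi^\circ_{uv},G_v,F_v,d_v$. A union bound over $v$ changes only the constants.

### Separation of intensities

We use the following inequality of Wu (2000). Let $P$ be a Poisson process with finite intensity measure $\pi$, let $Z$ be a functional of $P$ that is bounded above, and put $\nabla_yZ=Z(P+\delta_y)-Z(P)$. Then

$$\mathbb E[Ze^Z]-\mathbb Ee^Z\log\mathbb Ee^Z\le\mathbb E\Big[e^Z\int\big(\nabla_yZ\,e^{\nabla_yZ}-e^{\nabla_yZ}+1\big)\pi(dy)\Big]. \tag{18}$$

We combine it with Herbst's argument, as in Bachmann and Peccati (2016).

**Lemma 2** *There are $s_0,c>0$ such that, for deterministic $m\in[0,2\mu+1]$ and $\psi\ge0$ with $\|\psi\|_1\le B+1$,*

$$\mathbb E\big[\mathbb 1_{\Omega_0}e^{-s_0F(m,\psi)}\big]\le e^{-cTd(\psi)}.$$

*Proof* Let $P$ be the Poisson process of singletons in $W$, marked by type, and let $\pi$ be its intensity measure. Until the last paragraph, condition on all other events.

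Put $D=\lambda^{m,\psi}-\lambda$ and $\Sigma=\lambda^{m,\psi}+\lambda$. Adding a point $y$ of type $u$ changes these by $k_y(x)=(\psi_u-\phi_u)(x-y)$ and $\sigma_y(x)=(\psi_u+\phi_u)(x-y)$. The integrals of $\sigma_y(x)$ in $dx$ and in $\pi(dy)$ are bounded by $C$. Let $\Sigma_0\ge\mu$ be the value of $\Sigma$ with $P$ removed, and set

$$Q=\int_W\int\frac{k_y(x)^2}{\Sigma_0(x)+\sigma_y(x)}\,\pi(dy)\,dx.$$

Fix $x$ and $s>0$. Under the law with density proportional to $e^{-s\Sigma(x)}$, the process $P$ is Poisson with intensity $e^{-s\sigma_y(x)}\pi(dy)$. Bounding a second moment below by a variance, and using Jensen's inequality,

$$\mathbb E[D(x)^2e^{-s\Sigma(x)}]\ge e^{-s\mathbb E\Sigma(x)}\int k_y(x)^2e^{-s\sigma_y(x)}\pi(dy).$$

Integrate over $s>0$ and $x\in W$. Since $\mathbb E\Sigma\le\Sigma_0+C\le C\Sigma_0$, we obtain $\mathbb EF\ge cQ$.

Next, $|D|\le\Sigma$ and $|k_y|\le\sigma_y$ give

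$$\Big|\frac{(D+k_y)^2}{\Sigma+\sigma_y}-\frac{D^2}\Sigma\Big|\le\frac{3|D|\sigma_y}\Sigma+\frac{k_y^2}{\Sigma_0+\sigma_y}\le4\sigma_y.$$

Hence $|\nabla_yF|\le C$. Cauchy–Schwarz with weight $\sigma_y$ also gives

$$\int(\nabla_yF)^2\pi(dy)\le C\int_W\frac{D^2}{\Sigma^2}+CQ\le C(F+Q).$$

Let $h(s)=-\log\mathbb Ee^{-sF}$. This function is concave, so $h'(s)\le h'(0)=\mathbb EF$. For $0<s\le1$, inequality (18) with $Z=-sF$ yields

$$h(s)-sh'(s)\le Cs^2\{h'(s)+Q\}\le Cs^2\,\mathbb EF.$$

Thus $(h(s)/s)'\ge-C\,\mathbb EF$, and so $h(s)\ge s(1-Cs)\mathbb EF$. For a small constant $s_0$, this gives $\mathbb Ee^{-s_0F}\le e^{-cQ}$.

Finally, for suitable $C$ the event $\{\int_W\Sigma_0\le CT\}$ contains $\Omega_0$, and it does not depend on $P$. On this event, restrict the integral defining $Q$ to $t(x)>T/2$ and $t(x-y)\le T/2$. Jensen's inequality in $x$, for each fixed lag $x-y$, gives $Q\ge cTd(\psi)$. Taking expectations completes the proof. □

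### Counts in the cells

Cut the cells into pieces as in the definition of $\Delta$. Let $i$ range over the pairs $(u_i,V_i)$ of a type and a piece. There are at most $UL/\Delta$ of them. Put $\kappa=\log(eL)$ and

$$X_i=\mathbb 1_{V_i}*N_{u_i},\qquad Y_i=\int_W\frac{X_i\min(\eta X_i,1)}\lambda\,dN_v.$$

**Lemma 3** *On $\Omega_0$, outside an event of probability $\alpha$, we have $Y_i\le C\eta T|V_i|+R_i$ for all $i$, where $R_i\ge0$ and $\sum_iR_i\le CT\eta^2$.*

*Proof* Let $a=a_0\mu$, and let $h_i\le X_i/\mu$ be the integrand of $Y_i$. Then $(e^{ah_i}-1)\lambda\le a\eta X_i^2e^{a_0X_i}$. If an event $y$ is counted by $X_i(x)$, then $X_i(x)\le n(y)$, because $V_i$ has duration at most one. On $\Omega_0$, therefore,

$$\int_WX_i^2e^{a_0X_i}\le|V_i|\sum_yn(y)e^{a_0n(y)}\le CT|V_i|.$$

By (3), $\mathbb P(\Omega_0,\ Y_i>C\eta T|V_i|+z)\le e^{-az}$ for $z\geq0$. Put $R_i=(Y_i-C\eta T|V_i|-\kappa/a)_+$. Then

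$$\mathbb E\Big[\mathbb 1_{\Omega_0}\sum_iR_i\Big]\le\frac{UL}{\Delta}\,\frac{e^{-\kappa}}a\le\frac C\Delta.$$

Apply Markov's inequality, together with $1\le\kappa\le T\Delta\eta^2\le\eta T|V_i|$. □

### Random rounding

We prove the proposition on a lattice and extend it by unbiased rounding. This follows Maurey's sampling method, used for penalized likelihoods by Barron et al. (2008).

Let $m^\circ=\eta\lfloor\mu/\eta\rfloor$. A *lattice point* $(m',\psi')$ has $m'$ and all piece heights $\psi'_i$ in $\{0,\eta,2\eta,\dots\}$. Give it the cost

$$\omega(m',\psi')=\frac{|m'-m^\circ|}\eta+\frac\kappa\eta\sum_i|\psi'_i-\psi^\circ_i|.$$

Summing geometric series gives $\sum e^{-\omega}\le3(1+4e^{-\kappa})^{UL/\Delta}\le3e^{C/\Delta}$.

Put $\bar\lambda=(\lambda+\lambda^{m',\psi'})/2$. Since $\int_W(\bar\lambda^{1/2}-\lambda^{1/2})^2\ge F/12$, inequality (3) with $h=\frac12\log(\bar\lambda/\lambda)$ gives $\mathbb Ee^{G/2+F/24}\le1$. Sum this bound and that of Lemma 2 with weights $e^{-\omega}$, and apply Markov's inequality. On $\Omega_0$, outside an event of probability $\alpha$, every lattice point satisfies

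$$G+F/12\le2\omega+C/\Delta,\qquad cTd\,\mathbb 1\{\|\psi'\|_1\le B+1\}\le s_0F+\omega+C/\Delta.$$

Adding a small multiple of the second inequality to the first,

$$G+cF+cTd\,\mathbb 1\{\|\psi'\|_1\le B+1\}\le C(\omega+T\eta^2). \tag{19}$$

Fix data for which (19) and the conclusion of Lemma 3 hold. Let $(m,\psi)$ be as in the proposition, and put $\tau=\|\psi-\psi^\circ\|_1+|m-\mu|+\eta$. Round each coordinate independently to an adjacent lattice value, without bias. Denote the result by $(m',\psi')$, the rounding errors by $\zeta_0$ and $\zeta_i$, and expectation over the rounding by $\mathbb E'$. Because $\psi^\circ_i$ is a lattice value,

$$|\zeta_i|\le\eta,\qquad\mathbb E'|\zeta_i|\le2\min(|\psi_i-\psi_i^\circ|,\eta),\qquad\mathbb E'|\psi'_i-\psi^\circ_i|=|\psi_i-\psi^\circ_i|.$$

The same holds for $m$ and $m^\circ$. It follows that $\mathbb E'\omega\le T\eta\tau$. We now average each term on the left of (19).

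Both $F$ and $d$ are convex, so $\mathbb E'F(m',\psi')\ge F(m,\psi)$ and $\mathbb E'd(\psi')\ge d(\psi)$. If $\|\psi'\|_1>B+1$, then $\zeta:=\sum_i|V_i|\zeta_i>1$ and $d(\psi')\le2B+\zeta\le C\zeta^2$. Since $\mathbb E'\zeta^2\le2\eta\tau$, removing the indicator in (19) costs at most $CT\eta\tau$.

For $G$, fix an event and write $A=\lambda+\lambda^{m,\psi}$ and $Z=\zeta_0+\sum_i\zeta_iX_i$. Both $A$ and $A+Z$ are at least $\lambda\ge\mu$. Therefore

$$\log A-\log(A+Z)+\frac ZA=\int_A^{A+Z}\Big(\frac1A-\frac1s\Big)ds\le\frac{Cq(Z)}\lambda.$$

Split $Z=Z_1+Z_2$, where $Z_2$ contains the terms with $\eta X_i>1$. Since $q(Z)\le4Z_1^2+2|Z_2|$, independence gives

$$\mathbb E'q(Z)\le4\eta^2+4\sum_i\mathbb E'|\zeta_i|\,X_i\min(\eta X_i,1).$$

The linear part of $G$ is unchanged on average. Summing over the events and using Lemma 3,

$$G(m,\psi)-\mathbb E'G(m',\psi')\le CT\eta^2+C\sum_i\min(|\psi_i-\psi_i^\circ|,\eta)\,Y_i\le CT\eta\tau.$$

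Averaging (19) now proves Proposition 1. □

## Appendix 2: Proof of Lemma 1

By (14), we have $\theta^2H\to\infty$, $H/T=o(\theta^2)$ and $H/\Delta\le T^2$ for large $T$. We use only the cells contained in $S\times(0,H]$. Their union $\mathcal V$ contains $S\times(0,H-1)$, so $H-1\le|\mathcal V|\le H$.

Randomly thin the singletons in $W$ to obtain disjoint sets $P^a$ and $P^b$, of types $u_0$ and $v_0$. Each is Poisson with intensity $p$, and they are independent of each other and of the remaining events. In particular, $|P^b|/T\to p$ in probability. For a cell $V$, put $D_V=W\cap\bigcup_{y\in P^a}(y+V)$.

**Overlaps.** Fix $0<\beta'<\beta-1/2$. Let $\Omega_1$ be the event that $|P^a|\le T$ and $|D_V\cap D_{V'}|\le T^{-\beta'}$ for all distinct $V,V'$.

Given $|P^a|=n\le T$, the points are independent and uniform on $W$. Distinct cells are disjoint, so the mean overlap is at most $n^2|V||V'|/T\le CT\Delta^2=o(T^{-\beta'})$. Moving one point changes the overlap by at most $C\Delta$. The bounded differences inequality (McDiarmid 1989) bounds the probability of exceeding the mean by $z$ by $\exp\{-cz^2/(T\Delta^2)\}$. Take $z=T^{-\beta'}/2$. A union bound over at most $T^4$ pairs gives $\mathbb P(\Omega_1)\to1$.

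**Weights.** For a set $O$, define

$$w_V(O)=(1+\theta)^{P^b(D_V\setminus O)}\exp(-\theta p|D_V\setminus O|).$$

Condition on $P^a$, on the remaining events, and on $P^b\cap O$. The weights then have mean one and covariances $\exp(\theta^2p|(D_V\cap D_{V'})\setminus O|)-1$. On $\Omega_1$, therefore,

$$\operatorname{Var}w_V(O)\le\Gamma:=e^{C_*\theta^2T\Delta},\qquad\operatorname{Cov}(w_V(O),w_{V'}(O))\le C\theta^2T^{-\beta'}\quad(V\ne V'). \tag{20}$$

Set $\chi=|\mathcal V|^{-1}\sum_Vw_V(\emptyset)\mathbb 1_V$. By (14) and (20), $\|\chi\|_1$ has conditional mean one and, on $\Omega_1$, conditional variance $o(\theta^2)$. Hence $\|\chi\|_1=1+o_P(\theta)$.

**Values at the events.** Let $n_j$ count the events with time in $(j-1,j]$. By (2), each moment of $n_j$ is bounded. The slabs with $j\le H+1$ contribute $O_P(H)=o_P(\theta T)$ to the sum in the lemma.

Fix $j>H+1$, and put

$$O_j=S\times(j-1-H,j],\qquad z_j=C_*\theta\Delta\,N\big(S\times(j-1-2H,j]\big).$$

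Then $\theta p|D_V\cap O_j|\le z_j$ for every $V$, and $(\mathbb Ez_j^2)^{1/2}\le C\theta\Delta H=o(\theta)$. For an observed event $x$ in slab $j$,

$$w_V(\emptyset)\ge e^{-z_j}\big(1+\theta\,\mathbb 1\{x\in P^b\cap D_V\}\big)\,w_V(O_j).$$

If $y\in P^a$ and $x-y\in V$, then $x\in D_V$. Writing $V(z)$ for the cell containing $z$, we obtain $(\chi*N_u)(x)\ge e^{-z_j}A(x)$, where

$$A(x)=\frac1{|\mathcal V|}\sum_{y\in N_u:\ x-y\in\mathcal V}\big(1+\theta\,\mathbb 1\{x\in P^b,\ y\in P^a\}\big)\,w_{V(x-y)}(O_j).$$

Let $\bar A(x)$ be the same sum with every weight $w_{V(x-y)}(O_j)$ replaced by one. The conditioning used for (20), with $O=O_j$, determines $x$ and all the points $y$ in this sum. Two such points can use the same cell only if their times differ by at most one. On $\Omega_1$, the conditional mean square of $A(x)-\bar A(x)$ is therefore at most

$$\frac C{H^2}\Big\{\Gamma\sum_{j-H-1\le i\le j}n_i^2+\theta^2T^{-\beta'}N(O_j)^2\Big\}.$$

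This bound has expectation at most $C(\Gamma/H+\theta^2T^{-\beta'})=o(\theta^2)$. By Cauchy–Schwarz, uniformly in $j$,

$$\mathbb E\Big[\mathbb 1_{\Omega_1}\sum_{x\text{ in slab }j}|A(x)-\bar A(x)|\Big]=o(\theta). \tag{21}$$

Finally, write $\ell(x)=\Lambda_u+\theta p\,\mathbb 1\{u=u_0,\ x\in P^b\}$. The set $x-\mathcal V$ contains $S\times(j-H+1,j-1]$. The counts of $N_u$ and $P^a$ in this fixed set have means $\Lambda_u(H-2)$ and $p(H-2)$, and variances $O(H)$. Hence $\bar A(x)\ge\ell(x)-r_j$ for all observed events $x$ in slab $j$, where $r_j\ge0$ and $\mathbb Er_j^2\le C/H=o(\theta^2)$. Consequently

$$\big(\ell(x)-(\chi*N_u)(x)\big)_+\le|A(x)-\bar A(x)|+r_j+Cz_j.$$

By (21) and Cauchy–Schwarz, the sum of the right side over slab $j$, restricted to $\Omega_1$, has expectation $o(\theta)$ uniformly in $j$. Summing over the slabs and applying Markov's inequality completes the proof. □
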